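# Near-Optimal Wall-Clock Convergence for Multi-tier Federated Learning on a Given Cluster Tree

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ma et al. bound the error of multi-tier federated learning after a given number of rounds, and compute a locally optimal transmission schedule for each cluster. We strengthen these results to a global guarantee in wall-clock time. As in their model, each worker takes one stochastic gradient step per round and each cluster has its own time-shared channel. We assume a given cluster tree of any height $H$, smooth strongly convex losses, and unbiased, uncorrelated gradient noise of bounded variance. For every fixed $\varepsilon>0$, we choose aggregators, batch sizes and transmission orders in polynomial time. Within time $(1+\varepsilon)W$, the worst-case error is then no larger than that of any choice within time $W$. Unless P = NP, the factor $1+\varepsilon$ cannot be removed. We also give a $(1+\varepsilon)$-approximation in time $2^{O(\varepsilon^{-1}\log(2/\varepsilon))}$ times a polynomial for the completion time of one cluster with fixed task lengths, and for the two-machine flow shop with minimum delays. The best earlier ratios known to us for these problems are $3/2$ and $11/6$.**

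***Index Terms*—Multi-tier federated learning, Convergence, Time-sharing scheduling, Approximation scheme, Flow shop with delays.**

## I. Introduction

Federated learning (FL) lets edge devices, called workers, train a common model while keeping their data. In a large network one aggregator cannot serve every worker. The workers are therefore grouped into clusters, the aggregators of these clusters are grouped again, and a multi-tier topology results. Three difficulties affect how fast such a system learns:

- **Shared Channels:** An aggregator sends and receives one model at a time. The best sending order depends on the receiving order, and conversely.
- **Gradient Noise:** A larger batch gives a better gradient but takes longer. The time available for it depends on the schedule of every cluster above the worker.
- **Nested Decisions:** The choice of an aggregator changes the link times in the next tier, and scheduling losses may accumulate over the tiers.

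Ma et al. [1] study this system and prove two theorems. Their Theorem 1 states that, for $L$-smooth, $\mu$-strongly convex losses and learning rate $\eta<1/L$,

$$\mathbb E F(\mathbf w_T)-F^*\le(1-\mu\eta)^T\Delta_0+\frac{1-(1-\mu\eta)^T}{2\mu}\Big(\sum_{h=1}^H2^h\Phi(h)+2^H\sum_i\alpha_i\sigma_i^2\Big).\tag{1}$$

Here $\Delta_0$ is the initial gap, $\Phi(h)\ge0$ measures label imbalance in tier $h$, and $\alpha_i,\sigma_i^2$ are the weight and gradient variance of worker $i$. Their Theorem 2 states that the magic mirror method (MMM) finds a locally optimal schedule for one cluster. Neither theorem says how far the system is from the best convergence attainable in a given time.

We close this gap for any given cluster tree. Our contributions are the following.

- We replace the last factor of (1) by $\eta L$ times the *smallest variance attainable within the round time*, minimized over aggregators, batch sizes and schedules. The cost is a factor $1+\varepsilon$ in time. The guarantee also holds for the true worst-case error (Theorem 1).
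- We give the underlying algorithm, which is polynomial for fixed $\varepsilon$ on trees of any height. It replaces local optimality in one cluster by $(1+\varepsilon)$-optimality on the whole tree (Theorem 2).
- For one cluster with fixed task lengths we give a faster scheme. To our knowledge, it is also the first polynomial-time approximation scheme (PTAS) for the two-machine flow shop with arbitrary minimum delays (Theorem 3).

Section II discusses earlier work and Section III defines the model. Section IV gives the convergence theorem. Sections V and VI construct the algorithm for one cluster and for the whole tree. Section VII compares guarantees and gives hardness results, and Section VIII concludes.

## II. Related Works

### A. Convergence of Hierarchical Federated Learning

Wang et al. [2] and Azimi-Abarghouyi and Fischione [3] analyze hierarchies with several local steps between global aggregations. With one step per round, as in [1], the hierarchy performs ordinary stochastic gradient descent (SGD). The terms $\Phi(h)$ and $2^H$ in (1) can therefore be removed by the textbook analysis [4], and we claim no novelty for that step. Grimmer and Shen [5] and Condat and Richtárik [6] give exact last-iterate bounds for SGD. These analyses count iterations and take the variance as given. We optimize the variance and the round time together.

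### B. Time-sharing Scheduling

Luo et al. [7] optimize the order of uploads in FL. Ordering both directions is the single-master case of master–slave scheduling, for which Sahni and Vairaktarakis [8] give a $3/2$-approximation.

The closely related two-machine flow shop with minimum delays, $F2|l_j|C_{\max}$, is strongly NP-hard [9]. Karuno and Nagamochi [10] approximate it within $11/6$. Ageev and Baburin [11] obtain $1.628$ when processing times depend only on the machine. Zhang and van de Velde [12] give a PTAS when the ratio of the largest delay to the smallest positive processing time is bounded. We need neither restriction.

The closest technique is that of Höhn, Mestre and Wiese [13]. They obtain optimal cost at speed $1+\varepsilon$ on one machine with job-dependent costs, using geometric time intervals, guessed slots for large jobs, and linear programming. We use these ideas and the rounding of Shmoys and Tardos [14]. The additional difficulty here is that a node's cost depends on its positions in *two* sequences, and that these problems are nested. Theorem 3 uses the division into large and small jobs familiar from Hall's flow shop scheme [15].

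## III. System Model and Problem Formulation

Table I collects the main symbols.

**TABLE I: Key Notations.**

| Symbol | Semantics |
|---|---|
| $N$, $H$ | Number of workers, height of the cluster tree |
| $r(v)$ | Worker that hosts node $v$ |
| $n_i$, $c_i(n_i)$ | Batch size and training time of worker $i$ |
| $a_u$, $b_u$ | Distributing and uploading time of node $u$ |
| $A_u$, $B_u$ | Distributing time up to $u$, uploading time from $u$ onward |
| $\tau(\mathcal C)$, $V(\mathcal C)$ | Round time and variance of configuration $\mathcal C$ |

### A. Multi-tier Federated Learning

Worker $i\in\{1,\dots,N\}$ has loss $f_i$ and weight $\alpha_i>0$, with $\sum_i\alpha_i=1$. The objective is $F=\sum_i\alpha_if_i$, with minimum $F^*$.

The workers are the leaves of a given rooted tree of height $H\ge1$. An internal node together with its children is a *fractal unit* [1]. Let $\alpha_v$ be the total weight of the leaves below $v$.

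In round $t$, the model $\mathbf w_{t-1}$ is sent down the tree. Worker $i$ averages $n_i$ stochastic gradients and takes one step with learning rate $\eta_t$. Each internal node $v$ averages the models of its children $u$ with weights $\alpha_u/\alpha_v$. The root obtains $\mathbf w_t$.

### B. Configurations and Round Time

A *configuration* $\mathcal C$ consists of three choices.

1) *Aggregators:* Each leaf is its own host. Each internal node $v$ takes as its host $r(v)$ the host of one of its children. For a child $u$ of $v$, the link times are $a_u=a(r(v),r(u))$ and $b_u=b(r(v),r(u))$, where $a,b$ are given matrices.

2) *Batch sizes:* Worker $i$ chooses $n_i\in\{1,\dots,\bar n_i\}$ and trains for time $c_i(n_i)=c_i'+c_i''n_i\ge1$. The analysis in [1] is the case $\bar n_i=1$.

3) *Orders:* Each unit chooses a distributing order and an uploading order of its children.

A unit carries one transmission at a time. As in [1], different units do not interfere, and the completion time of a unit acts as its training time in the next tier. Any schedule can be rearranged, without finishing later, so that all distributions precede all uploads [1, Lemma 1]. Two orders therefore suffice.

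Let $A_u$ be the total distributing time of $u$ and the siblings before it in the distributing order. Let $B_u$ be the total uploading time of $u$ and the siblings after it in the uploading order. Uploads can start once all distributions have ended, and that of $u$ must also wait for $u$ to finish. Unrolling this rule gives the completion times [1, Eq. (34)]

$$\tau_i=c_i(n_i),\qquad \tau_v=\max\Big\{S_v,\ \max_u\,(A_u+\tau_u+B_u)\Big\},\qquad S_v=\sum_u(a_u+b_u),\tag{2}$$

where $u$ ranges over the children of $v$. Note that $A_u+B_u\le S_v$. The round time $\tau(\mathcal C)$ is the completion time of the root.

### C. Problem Formulation

Given variance bounds $\sigma_i^2$, define

$$V(\mathcal C)=\sum_{i=1}^N\frac{\alpha_i^2\sigma_i^2}{n_i},\qquad V^*(\tau)=\min\{V(\mathcal C):\tau(\mathcal C)\le\tau\},$$

with $\min\emptyset=\infty$. We seek variance at most $V^*(\tau)$ with round time at most $(1+\varepsilon)\tau$.

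All time parameters are nonnegative integers, and $\alpha_i,\sigma_i^2,\varepsilon$ are rational. We write $|I|$ for the binary input length. By (2), every round time lies in $[1,U]$, where $U$ is the largest possible training time plus twice the number of tree edges times the largest link time.

## IV. Convergence Analysis

### A. Assumptions

**Assumption 1 (Smoothness):** *Every $f_i$ is $L$-smooth.*

**Assumption 2 (Strong convexity):** *Every $f_i$ is $\mu$-strongly convex, with $\mu>0$.*

**Assumption 3 (Noise):** *Let $\zeta_t^{i,s}$ be the error of the $s$th stochastic gradient of worker $i$ in round $t$. Conditionally on earlier rounds, $\mathbb E\zeta_t^{i,s}=0$, $\mathbb E\|\zeta_t^{i,s}\|^2\le\sigma_i^2$, and $\mathbb E\langle\zeta_t^{i,s},\zeta_t^{i',s'}\rangle=0$ for $(i,s)\ne(i',s')$.*

The last condition is not stated in [1], but holds whenever samples are drawn independently. We do not need the bounded-gradient assumption of [1].

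### B. Analysis of Convergence Bounds

Fix $\Delta_0$ and deterministic learning rates $\eta_1,\dots,\eta_T$. The *worst-case error* $\mathrm{Err}_T(\mathcal C)$ is the supremum of $\mathbb EF(\mathbf w_T)-F^*$. It is taken over all losses and noise processes satisfying Assumptions 1–3 and all starting points with $F(\mathbf w_0)-F^*\le\Delta_0$.

**Lemma 1:** *$\mathrm{Err}_T(\mathcal C)$ depends on $\mathcal C$ only through $V(\mathcal C)$, and is nondecreasing in it.*

*Proof:* The aggregation weights on the path from the root to worker $i$ multiply to $\alpha_i$. Hence

$$\mathbf w_t=\mathbf w_{t-1}-\eta_t\big(\nabla F(\mathbf w_{t-1})+\zeta_t\big),\qquad \zeta_t=\sum_i\frac{\alpha_i}{n_i}\sum_{s=1}^{n_i}\zeta_t^{i,s}.\tag{3}$$

By Assumption 3, $\zeta_t$ has conditional mean zero and conditional second moment at most $V=V(\mathcal C)$.

Conversely, every process $(\zeta_t)$ with these two properties arises in this way. This is clear if $V=0$. Otherwise, in each round draw one pair $(i,s)$, independently of everything else, with probability $\alpha_i^2\sigma_i^2/(n_i^2V)$. These probabilities sum to one. Set $\zeta_t^{i,s}=(n_i/\alpha_i)\zeta_t$ for that pair, and set all other errors to zero. The errors have mean zero, are pairwise orthogonal, and have second moments at most $\sigma_i^2$.

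Thus $\mathrm{Err}_T(\mathcal C)$ is the worst-case error of the recursion (3) over a class of noise processes that depends only on $V$ and grows with $V$. ■

**Theorem 1:** *Suppose Assumptions 1–3 hold, the cluster tree is given, and $\varepsilon\in(0,1]$. In deterministic time $(H+1)^{\mathrm{poly}(1/\varepsilon)}|I|^{O(1)}$ one can compute a list of $O(\varepsilon^{-1}\log(2U))$ configurations with the following property.*

*Whenever some configuration completes $T\ge1$ rounds within time $W$, some listed configuration $\mathcal C'$ completes them within time $(1+\varepsilon)W$ and satisfies, for all learning rates,*

$$\mathrm{Err}_T(\mathcal C')\le\min\{\mathrm{Err}_T(\mathcal C):T\,\tau(\mathcal C)\le W\}.\tag{4}$$

*For a constant learning rate $0<\eta\le1/L$, it also satisfies*

$$\mathbb EF(\mathbf w_T)-F^*\le(1-\mu\eta)^T\Delta_0+\frac{1-(1-\mu\eta)^T}{2\mu}\,\eta L\,V^*(W/T).\tag{5}$$

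*Proof:* We use Theorem 2, which is proved independently in Sections V and VI. Run its algorithm with accuracy $\varepsilon/3$ for the targets $\tau=(1+\varepsilon/3)^k$, $k=0,1,\dots$, up to the first target that is at least $U$. List the outputs.

For any configuration $\mathcal C$, consider the smallest target that is at least $\tau(\mathcal C)$. Since $(1+\varepsilon/3)^2\le1+\varepsilon$, its output $\mathcal C'$ satisfies

$$\tau(\mathcal C')\le(1+\varepsilon)\tau(\mathcal C),\qquad V(\mathcal C')\le V(\mathcal C).\tag{6}$$

Take $\mathcal C$ to attain $V^*(W/T)$. Then (4) follows from Lemma 1.

For (5), apply smoothness to (3) and condition on the past:

$$\mathbb EF(\mathbf w_t)\le F(\mathbf w_{t-1})-\frac\eta2\|\nabla F(\mathbf w_{t-1})\|^2+\frac{L\eta^2}{2}V(\mathcal C').$$

Strong convexity gives $\|\nabla F\|^2\ge2\mu(F-F^*)$. So the expected gap $\delta_t$ obeys $\delta_t\le(1-\mu\eta)\delta_{t-1}+L\eta^2V^*(W/T)/2$. Summing the geometric series proves (5). ■

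**Remark 1:** Since $\eta LV^*(W/T)\le\sum_i\alpha_i^2\sigma_i^2\le\sum_i\alpha_i\sigma_i^2$, the bound (5) is never larger than (1). To find $\mathcal C'$, take the listed configuration of least variance among those with round time at most $(1+\varepsilon)W/T$. The list does not depend on $W,T,L,\mu$ or the learning rates. It can therefore be combined with any SGD bound that is monotone in the variance.

## V. Time-sharing Scheduling within a Fractal Unit

We reduce the choice of two orders to an assignment problem with two-dimensional loads. Section V-A solves the assignment problem and Section V-B gives the reduction.

### A. Assignment with Two-dimensional Loads

Let $\Lambda$ be a set of bins with capacities $Q_\lambda>0$. Each job has finitely many *options*. An option specifies a bin, a vector $(a,b)\ge0$ and a finite cost. All numbers are rational.

An *assignment* picks one option per job. The $a$-load and $b$-load of a bin are the coordinate sums of the picked options in it. An assignment is *proper* if these two loads sum to at most $Q_\lambda$ in every bin $\lambda$.

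**Lemma 2:** *Let $\gamma\in(0,1]$. In time $2^{|\Lambda|\,\mathrm{poly}(1/\gamma)}$ times a polynomial in the input length, one can compute a family of assignments with the following property. For every proper assignment, some member has no larger cost and exceeds neither of its loads in any bin $\lambda$ by more than $\gamma Q_\lambda$.*

*Proof:* Put $k=\lceil13/\gamma\rceil$. Divide each option's vector by the capacity of its bin. Call $p=a+b$ the *size* of the option, and discard options with $p>1$.

*1) Groups:* The *direction* of an option is $e=\lfloor ka/p\rfloor\in\{0,\dots,k\}$, with $e=0$ if $p=0$. Then

$$a\le\frac{e+1}{k}\,p\le a+\frac pk,\qquad b\le\frac{k-e}{k}\,p\le b+\frac pk.\tag{7}$$

An option with $p\le k^{-2}$ is *small* and has class $0$. Any other option is *large* and has class $\lceil k^4p\rceil$. A *group* consists of the options with the same bin, direction and class. There are at most $|\Lambda|(k+1)(k^4+1)$ groups.

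*2) Guesses:* Enumerate all choices of an integer $\nu_G\in\{0,\dots,k^2\}$ for each group $G$. There are $2^{|\Lambda|\mathrm{poly}(k)}$ choices. For each, minimize total cost over variables $z_o\ge0$, one per option. The variables of each job must sum to one, and

$$\sum_{o\in G}z_o\le\nu_G\quad(G\text{ large}),\qquad \sum_{o\in G}p_oz_o\le\nu_G/k^2\quad(G\text{ small}).$$

*3) Rounding:* If this linear program is feasible, round an optimal solution as in [14]. In each group, order the options by nonincreasing size. Lay intervals of lengths $z_o$ consecutively from $0$ and cut them at the integers. Call the unit intervals used *slots*.

Each piece gives an edge between its job and its slot, with the cost of its option and weight equal to its length. Each job has total weight one and each slot at most one. The bipartite matching polytope is integral, so a minimum-cost matching that covers all jobs costs no more than $z$. Add the corresponding assignment to the family.

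*4) Loads:* Fix a proper assignment as the reference. For a large group, guess the number of its options that the reference picks. For a small group, guess $k^2$ times their total size, rounded up. The reference picks at most $k^2$ large options per bin and has total size at most one per bin. So this guess is enumerated, and the reference is feasible for it. The rounded assignment therefore costs no more than the reference.

A large group has at most $\nu_G$ slots, and its sizes differ by at most $k^{-4}$. The large groups of one bin and direction thus exceed their reference size by at most $k^2\cdot k^{-4}=k^{-2}$ in total.

In a small group, an option matched to the first slot has size at most $k^{-2}$. An option matched to a later slot is no larger than the weighted average size in the preceding slot, which is full. The total size is therefore at most $(\nu_G+1)/k^2$, which exceeds the reference size by at most $2k^{-2}$.

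Fix a bin, and let $P_e$ and $P_e'$ be its reference and new total sizes in direction $e$. We have shown $P_e'\le P_e+3k^{-2}$. By (7) and $\sum_eP_e\le1$, the new $a$-load is at most

$$\sum_{e=0}^k\frac{e+1}{k}P_e'\le(\text{reference }a\text{-load})+\frac1k+\frac{6(k+1)}{k^2}\le(\text{reference }a\text{-load})+\frac{13}{k}.$$

The same calculation with coefficients $(k-e)/k$ bounds the $b$-load. ■

### B. Choosing Both Orders

Consider a unit with an integer time budget $\beta\ge0$. Each child $j$ has finitely many *modes* $r$. A mode has rational link times $a_{jr},b_{jr}\ge0$ and a nondecreasing cost function $g_{jr}$ on the nonnegative integers. Costs are nonnegative rationals or $\infty$, with $g_{jr}(d)=\infty$ for $d>\beta$. In Section VI, a mode will be a host, and $g_{jr}(d)$ will be the variance of a subtree that loses time $d$ to communication in this unit.

A *reference solution* consists of modes $r_j$ and two orders with total link time $S\le\beta$. Its cost is $\sum_jg_{jr_j}(\lfloor A_j+B_j\rfloor)$.

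**Lemma 3:** *Let $m\ge1$ be an integer and $q=1+1/m$. In time $(\beta+2)^{\mathrm{poly}(m)}$ times a polynomial in the input length, an algorithm either reports failure or returns modes $r_j$, two orders and integers $d_j\in[0,\beta]$ such that*

$$A_j+B_j\le q^3(d_j+3)\ \text{ for all }j,\qquad S\le q^3(\beta+3).\tag{8}$$

*If a reference solution of finite cost exists, the algorithm does not fail, and $\sum_jg_{jr_j}(d_j)$ is at most the cost of every reference solution.*

*Proof:* Put $\kappa=m+1=qm$.

*1) Bins:* Let $X=\{q^\ell:\ell=0,1,\dots\}\cap[1,q(\beta+1)]$. The bins are the pairs $\lambda=(x,y)\in X^2$ with $x\le\kappa y$ and $y\le\kappa x$. The coordinates will serve as deadlines for $A_j$ and $B_j$. Set

$$Q_\lambda=x+y,\qquad d(\lambda)=\max\{0,\lfloor Q_\lambda/q^2\rfloor-2\},$$

so that $Q_\lambda\le q^2(d(\lambda)+3)$.

We have $|X|=O(m\log(\beta+2))$, and each $x$ has $O(m\log(m+1))$ partners $y$. Hence $|\Lambda|=O(m^3\log(\beta+2))$. Restricting to comparable $x$ and $y$ keeps this count linear in $\log(\beta+2)$, which makes the running time polynomial in $\beta$.

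The elements of $X$ that are at most $s$ sum to at most $s/(1-1/q)=\kappa s$. Since $Q_\lambda\le2\kappa y$, for every $s>0$ we get

$$\sum_{\lambda:\,x\le s}Q_\lambda\le2\kappa\sum_{x\le s}\ \sum_{y\le\kappa x}y\le2\kappa^4s.\tag{9}$$

The same holds with $x$ and $y$ exchanged.

*2) Algorithm:* Give child $j$ an option for each mode $r$ and bin $\lambda$ with $g_{jr}(d(\lambda))<\infty$. The option has this cost and the vector $(a_{jr},b_{jr})$. Apply Lemma 2 with $\gamma=1/(2m\kappa^4)$.

For each assignment in the family, let $(x_j,y_j)$ be the bin of $j$ and set $d_j=d(x_j,y_j)$. Distribute in nondecreasing order of $x_j$ and upload in nonincreasing order of $y_j$. Return the cheapest result that satisfies (8), or fail if there is none. The running time follows from the bound on $|\Lambda|$.

*3) From orders to bins:* Take a cheapest reference solution and assume its cost is finite. Mark its quantities with a star. Let $x_j^*$ and $y_j^*$ be the least powers of $q$ such that

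$$x_j^*\ge1+A_j^*+B_j^*/m,\qquad y_j^*\ge1+B_j^*+A_j^*/m.$$

Both lie in $X$, because $A_j^*+B_j^*\le\beta$. The two right-hand sides are within a factor $m$ of each other, so $(x_j^*,y_j^*)$ is a bin. Moreover,

$$x_j^*+y_j^*\le q\big(2+q(A_j^*+B_j^*)\big)\le q^2(A_j^*+B_j^*+2).$$

Thus $d(x_j^*,y_j^*)\le\lfloor A_j^*+B_j^*\rfloor$. With the reference modes, this assignment costs no more than the reference solution.

Every child with $x_j^*\le s$ has $A_j^*\le s$, so all such children lie in a prefix of the distributing order of length at most $s$. The same argument applies to suffixes of the uploading order. Hence

$$\sum_{j:\,x_j^*\le s}a_j^*\le s,\qquad\sum_{j:\,y_j^*\le s}b_j^*\le s.\tag{10}$$

In particular, bin $(x,y)$ has $a$-load at most $x$ and $b$-load at most $y$. The assignment is proper.

*4) From bins to orders:* Consider the member of the family that Lemma 2 provides for this proper assignment. Its cost is no larger. By (9) and (10),

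$$\sum_{j:\,x_j\le s}a_j\le s+2\gamma\kappa^4s=qs,\qquad\text{and likewise}\qquad\sum_{j:\,y_j\le s}b_j\le qs.$$

The sorted orders therefore have $A_j\le qx_j$ and $B_j\le qy_j$. It follows that $A_j+B_j\le q^3(d_j+3)$.

Finally, (9) with $s=q(\beta+1)$ covers all bins, so

$$S\le\beta+2\gamma\sum_\lambda Q_\lambda\le\beta+\frac{2q}{m}(\beta+1)\le q^3(\beta+1).$$

This member satisfies (8), which completes the proof. ■

## VI. Joint Optimization over All Tiers

### A. Algorithm Description

Given a target $\tau$, put $m=\lceil8/\varepsilon\rceil$, $q=1+1/m$ and $M=3Hm$. Rescale time so that $\tau=M$.

We fill a table $D(v,r,\beta)$, indexed by a node $v$, a worker $r$ below $v$, and a budget $\beta\in\{0,\dots,M\}$. Each finite entry stores a configuration of the subtree of $v$ with host $r$. The variance of a subtree configuration is the sum of $\alpha_i^2\sigma_i^2/n_i$ over its workers.

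**Algorithm 1: Multi-tier Configuration**

1. For each leaf $i$ and budget $\beta$, store the largest $n\le\bar n_i$ with $c_i(n)\le\beta$, and set $D(i,i,\beta)=\alpha_i^2\sigma_i^2/n$. If no positive $n$ fits, set the entry to $\infty$.
2. Process the internal nodes $v$ bottom-up. For each host $r$ and each $\beta$ in increasing order:
   - Let the modes of a child $u$ be the workers $r'$ below $u$. If $r$ lies below $u$, allow only $r'=r$.
   - Give mode $r'$ the link times $a(r,r')$ and $b(r,r')$, and the costs $g_{ur'}(d)=D(u,r',\beta-d)$ for $d\le\beta$.
   - Run Lemma 3. On failure, set the entry to $\infty$. Otherwise set it to the returned cost, and store the returned orders with the child configurations at $(u,r_u,\beta-d_u)$.
   - If $\beta\ge1$ and $D(v,r,\beta-1)$ is smaller, copy that entry and its configuration instead.
3. Return the configuration of the smallest finite entry $D(\mathrm{root},r,M)$, if there is one.

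### B. Global Guarantee

**Theorem 2:** *For any given cluster tree, rational $\tau>0$ (counted in the input) and $\varepsilon\in(0,1]$, Algorithm 1 runs in time $(H+1)^{\mathrm{poly}(1/\varepsilon)}|I|^{O(1)}$. If $V^*(\tau)<\infty$, it returns a configuration $\mathcal C'$ with*

$$\tau(\mathcal C')\le(1+\varepsilon)\tau,\qquad V(\mathcal C')\le V^*(\tau).$$

*Proof:* The table is nonincreasing in $\beta$ by construction, so the costs passed to Lemma 3 are nondecreasing. Each finite entry equals the variance of its stored configuration. The restriction on modes ensures that the host of $v$ is the host of one of its children.

We prove two claims by induction on the height $h$ of $v$.

(i) $D(v,r,\beta)$ is at most the variance of every subtree configuration with host $r$ and $\tau_v\le\beta$.

(ii) If $D(v,r,\beta)<\infty$, its stored configuration has $\tau_v\le q^3(\beta+3h)$.

Both hold at the leaves, and the copying step preserves both.

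For (i), take a configuration with host $r$ and $\tau_v\le\beta$. By (2), we have $S_v\le\beta$ and

$$\tau_u\le\beta-A_u-B_u\le\beta-\lfloor A_u+B_u\rfloor$$

for every child $u$. By induction, $g_{u,r(u)}(\lfloor A_u+B_u\rfloor)$ is at most the variance of the subtree of $u$. The hosts and orders at $v$ thus form a reference solution whose cost is at most the total variance. Lemma 3 gives (i).

For (ii), the induction hypothesis and (8) give, for every child $u$,

$$A_u+\tau_u+B_u\le q^3(d_u+3)+q^3\big(\beta-d_u+3(h-1)\big)=q^3(\beta+3h).$$

Also $S_v\le q^3(\beta+3)\le q^3(\beta+3h)$. By (2), this proves (ii). The factor $q^3$ does not compound, because each tier applies it only to its own share of the budget.

At the root, (i) gives $V(\mathcal C')\le V^*(\tau)$, and (ii) gives

$$\tau(\mathcal C')\le q^3(M+3H)=q^4M\le e^{\varepsilon/2}M\le(1+\varepsilon)M.$$

Each node has at most $N(M+1)$ entries. Each finite entry is a sum of at most $N$ numbers $\alpha_i^2\sigma_i^2/n_i$ and so has polynomial length. One call to Lemma 3 takes time $(M+2)^{\mathrm{poly}(m)}|I|^{O(1)}$, and $(M+2)^{\mathrm{poly}(m)}\le(H+1)^{\mathrm{poly}(1/\varepsilon)}$. ■

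Since $H\le|I|$, applying (6) to a fastest configuration yields the following.

**Corollary 1:** *Minimizing the round time over aggregators and orders admits a PTAS on given cluster trees of arbitrary height.*

For $H=O(\log N)$, the exponent of $|I|$ does not depend on $\varepsilon$, because $(H+1)^p\le p!\,e^{H+1}$. This includes the trees of [1], which have $H=O(\log\log N)$.

## VII. Performance Comparison

### A. A Faster Scheme for One Unit

Fix the times $a_j,c_j,b_j\ge0$ of one unit, and let $Z=\max_j(A_j+c_j+B_j)$. The completion time is $\max\{S,Z\}$, where $S$ does not depend on the orders. If distributions and uploads use separate machines, the makespan is exactly $Z$. This is $F2|l_j|C_{\max}$ with minimum delays $l_j=c_j$, where the two machine orders may differ.

**Theorem 3:** *For $\varepsilon\in(0,1]$, both $Z$ and $\max\{S,Z\}$ can be minimized within a factor $1+\varepsilon$ in time $2^{O(\varepsilon^{-1}\log(2/\varepsilon))}|I|^{O(1)}$.*

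*Proof:* It suffices to treat $Z$, and we may assume that some time is nonzero. Put $m=\lceil39/\varepsilon\rceil$ and rescale so that $\sum_ja_j+\sum_jb_j+\max_jc_j=m$. Each of these three terms is at most the optimum $Z^*$, so $m/3\le Z^*\le m$.

Try every integer $Y\in[0,m+2]$. A pair $(x,y)\in\{0,\dots,m\}^2$ is *allowed* for job $j$ if $x+c_j+y\le Y$. We seek allowed pairs $(x_j,y_j)$ satisfying the $2m+2$ constraints

$$\sum_{j:\,x_j\le s}a_j\le s,\qquad\sum_{j:\,y_j\le s}b_j\le s\qquad(s=0,\dots,m).\tag{11}$$

For $Y=\lceil Z^*\rceil+2$, the pairs $(\lceil A_j\rceil,\lceil B_j\rceil)$ of an optimal schedule are a solution.

Call $j$ large if $a_j+b_j>1/m$. There are at most $m^2$ large jobs. Round their times $a_j,b_j$ down to multiples of $m^{-2}$, which lowers each left side of (11) by at most $1$. Their contributions to the left sides now form one of at most $(m^3+1)^{2m+2}$ vectors. Dynamic programming over the large jobs finds every attainable vector, with an assignment attaining it.

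For each such vector, consider the linear program that assigns the other jobs fractionally to allowed pairs, subject to (11). If it is feasible, compute a vertex. There is one equation per job and there are $2m+2$ further constraints, so at most $2m+2$ jobs are split. Give each split job one of the pairs it uses. This adds at most $(2m+2)/m\le4$ to each left side.

With the original times, (11) now holds with $s+5$ on the right. Sorting as in Lemma 3 gives $A_j\le x_j+5$ and $B_j\le y_j+5$. The best schedule found therefore has

$$Z\le\lceil Z^*\rceil+12\le Z^*+13\le(1+\varepsilon)Z^*.$$

The running time is $m^{O(m)}|I|^{O(1)}$. ■

### B. Comparison with Local Optimality

Take an integer $K\ge2$ and two workers with $(a_1,c_1,b_1)=(K,K,1)$ and $(a_2,c_2,b_2)=(1,K,K)$. If both orders are $(1,2)$, then $(A_1,A_2)=(K,K+1)$ and $(B_1,B_2)=(K+1,K)$.

MMM sorts uploads by increasing $A_j+c_j$ and distributions by decreasing $B_j+c_j$. It therefore leaves these orders unchanged, and their completion time is $3K+1$. Reversing both orders gives $2K+2$. So MMM can stop at a ratio arbitrarily close to $3/2$.

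The effect on the noise term can be larger. Let $c_i(n)=n$ and $\bar n_i\ge K$, and fix the round time at $2K+2$. The first pair of orders leaves time for one sample per worker, whereas the reversed pair leaves time for $K$. The variances contributed by these workers differ by a factor $K$.

### C. Limits on Further Improvement

*1) The time factor:* Yu, Hoogeveen and Lenstra [9] prove that minimizing $Z$ is strongly NP-hard, even when all $a_j=b_j=1$. Adding $S$ to every $c_j$ makes the completion time of the unit equal to $S$ plus the original $Z$.

To place this instance in our model, add a worker with training time $1$ and zero link times to itself. Make every other choice of aggregator slow. It follows that deciding whether $V^*(\tau)<\infty$ is strongly NP-hard for $H=1$. Unless P = NP, Theorems 1–3 therefore cannot hold in polynomial time with $\varepsilon=0$. Since completion times are integers, they also cannot hold with running time polynomial in both $|I|$ and $1/\varepsilon$.

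*2) The given tree:* Suppose we must also partition the workers into a prescribed number $k$ of clusters, with $H=2$ and arbitrary link times. Take a set cover instance with at least $k$ sets, in which every element lies in some set. Create one worker per set and per element, each with training time $1$. Let link times be $0$ from a worker to itself, $1$ between two sets or between a set and its elements, and $\Gamma$ otherwise.

A cover by $k$ sets, used as aggregators, gives round time at most $4N+1$. Conversely, if the round time is below $\Gamma$, every element is an aggregator or belongs to a set that is one. Replacing each element aggregator by a set containing it gives a cover by at most $k$ sets. Since $\Gamma$ is arbitrary, this larger problem has no constant-factor approximation unless P = NP.

## VIII. Conclusion

For multi-tier FL on a given cluster tree, with one step per round and Assumptions 1–3, the best worst-case convergence is attainable up to a factor $1+\varepsilon$ in wall-clock time. The configurations can be computed in polynomial time for every fixed $\varepsilon$ and any tree height. A simpler scheme gives a PTAS for the two-machine flow shop with minimum delays. The results are theoretical: the dependence on $1/\varepsilon$ in Theorem 2 is large, and we report no experiments. Several local steps per round and interference between units are outside the model.
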